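# RAMPS INSTEAD OF STAIRCASES IN THE OPTIMAL CONTROL OF PARABOLIC EQUATIONS BY BV-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem for the heat equation with one time-dependent control, a fixed spatial profile $g$, and total variation cost of weight $\alpha$. The target is the exact state of a reference control $u_d$. Suppose that $g$ is not an eigenfunction of the elliptic operator and that $u_d$ is monotone. Then, for every $\alpha>0$, the optimal control is constant, or is a single step, or contains a ramp whose slope is at least a fixed multiple of $\alpha$. It is never a step function with two or more jumps. The ramp is present for all small $\alpha$ if $u_d$ is a monotone step function with at least two jumps, or with one sufficiently early jump. If $g$ is an eigenfunction, step references always give step solutions. We also obtain ramps for two classes of nonmonotone references, and for semilinear equations with smooth data and small amplitudes. Lower bounds on the number of jumps of nearly optimal and of discrete optimal controls follow.

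**AMS subject classifications.** 35K58, 49J52, 49K20, 49M25, 49N60

**Key words.** Bounded variation functions, optimal control, sparsity, singular arcs, Stieltjes functions, discontinuous Galerkin approximations

## 1. Introduction.

The subject of this paper is the shape of the solution $\bar u$ of

$$
\text{(P)}\qquad \min_{u\in BV(0,T)} J(u)=\frac12\|y_u-y_d\|_{L^2(Q)}^2+\alpha\|u'\|_{\mathcal M(0,T)},
$$

where $\alpha>0$ and $y_u$ solves

$$
\begin{cases}
\partial_t y-\Delta y+c_0y=u(t)g(x)&\text{in }Q=\Omega\times(0,T),\\
y=0&\text{on }\partial\Omega\times(0,T),\\
y(0)=0&\text{in }\Omega.
\end{cases}\tag{1.1}
$$

The domain $\Omega\subset\mathbb R^n$, $n\le3$, is bounded and Lipschitz, $0\le c_0\in L^\infty(\Omega)$, and $g\in L^\infty(\Omega)$ is normalized by $\|g\|_{L^2(\Omega)}=1$. The target is attainable: $y_d=y_{u_d}$ for a *reference control* $u_d\in BV(0,T)$. A *step function* has finitely many jumps and is constant between them.

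Problem (P) is a linear, single-control case of the problem that Casas, Kruse and Kunisch [3] proposed in order to obtain piecewise constant controls with few jumps. They proved that $\bar u'$ is supported where a primitive $\Phi$ of the adjoint state equals $\pm\alpha$. Hence $\bar u$ is a step function if this contact set is finite. Some of their computations suggest that the set can have positive measure, and such targets can also be manufactured by prescribing $\Phi$. One might still expect a step solution when a step control reaches the target exactly. We show that the sparsity result of [3] cannot be improved even this far.

Assume that $g$ is not an eigenfunction of $-\Delta+c_0$. This includes every profile that vanishes on a nonempty open subset of $\Omega$. We prove the following.

1. If $u_d$ is nondecreasing, then for every $\alpha>0$ the contact set is empty, a point, or an interval $[a,b]$. On $(a,b)$ we have $\bar u'\ge u_d'+c_*\alpha\,dt$, with $c_*>0$ independent of $u_d$ and $\alpha$ (Theorem 5.1).
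2. For a monotone step function $u_d$ and small $\alpha$, this ramp covers the time between the first and the last jump, up to $O(\alpha^{2/3})$. A single sufficiently early jump produces a ramp over nearly all of $(0,T)$ (Corollary 5.2 and Theorem 5.3).
3. For small $\alpha$, a ramp also appears if a step function $u_d$ has two consecutive upward and two consecutive downward jumps. One such pair suffices if the plateaus of $u_d$ are long enough (Theorem 3.4). We do not decide the remaining nonmonotone patterns.
4. When there is a ramp, every step control with $N$ jumps misses the optimal value by at least $cN^{-4}$. For monotone $u_d$ this order is exact (Proposition 3.6 and Corollary 5.4).

The assumption on $g$ is necessary: for an eigenfunction, every step reference yields a step solution (Proposition 3.5).

Finiteness of the contact set is a standing hypothesis in later work. It underlies the optimal error estimates of [6, 7] for wave and elliptic equations, and the linear convergence of the active-jump method of [11]. Under a nondegenerate source condition, sparse references are recovered with the same structure for small $\alpha$ [2, 5]. In one-dimensional denoising, step data give step minimizers and no new jumps are created; see [4, 8]. Consecutive jumps of equal sign are known to be a borderline case for denoising, in which the outcome depends on the noise [12]. For (P) they lead to ramps without any noise.

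Our proofs rest on the classical fact that the reciprocal of a Stieltjes function is a complete Bernstein function [9]. It implies that $\Phi$ solves a nonlocal obstacle problem of fourth order, in which nonnegative functions with disjoint supports interact with a positive sign. The same sign is known to destroy the maximum principle for $(-\Delta)^s$, $1<s<2$; see [1].

Section 2 derives this nonlocal form of the optimality system, and Section 3 applies it to step references. Section 4 proves a structure theorem for the dG(0)cG(1) scheme, with uniform time steps and a target computed by the same scheme. Section 5 passes to the limit and treats monotone references. Section 6 shows that, for smooth profiles, ramps survive small smooth perturbations of the target and, at small amplitudes, a smooth monotone nonlinearity.

## 2. Assumptions and Auxiliary Results.

Let $A=-\Delta+c_0$ with Dirichlet conditions. Denote its eigenvalues by $0<\lambda_1\le\lambda_2\le\dots$ and its orthonormal eigenfunctions by $e_i$. We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ and set $g_i=(g,e_i)$. Our hypothesis on the profile is

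**(G)** $g$ is not an eigenfunction of $A$.

It will be essential to let time run through $I=(-\infty,T)$. For $v\in L^2(0,T)$, extend $v$ and $y_v$ by zero to $t<0$, and define

$$
-\partial_t\varphi_v+A\varphi_v=y_v\ \text{ in }I,\qquad \varphi_v(T)=0,\qquad p_v(t)=(\varphi_v(t),g).
$$

Expansion in eigenfunctions gives

$$
\sup_{t\in I}\|\varphi_v(t)\|_{L^2(\Omega)}\le\frac{\|y_v\|_{L^2(Q)}}{\sqrt{2\lambda_1}},\qquad
\|A\varphi_v\|_{L^2(\Omega\times I)}\le\|y_v\|_{L^2(Q)}.\tag{2.1}
$$

By [3, Theorem 3.1], (P) has a unique solution $\bar u$. Put

$$
\bar z=y_{\bar u}-y_d,\qquad \bar\varphi=\varphi_{\bar u-u_d},\qquad \bar p=p_{\bar u-u_d},\qquad \Phi(t)=\int_0^t\bar p(s)\,ds\quad(t\le T).
$$

The optimality conditions [3, Theorem 3.3 and Corollary 3.4] read

$$
\Phi(0)=\Phi(T)=0,\qquad |\Phi|\le\alpha\ \text{ on }[0,T],\qquad \operatorname{supp}(\bar u')^\pm\subset\{\Phi=\pm\alpha\}.\tag{2.2}
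$$

For $t<0$ we have $\bar\varphi(t)=e^{tA}\bar\varphi(0)$. Thus $\Phi$ is bounded, $\Phi(-\infty)=-(\bar\varphi(0),A^{-1}g)$, and

$$
|\Phi(-\infty)|\le(2\lambda_1^3)^{-1/2}\|\bar z\|_{L^2(Q)}.\tag{2.3}
$$

Replacing $u_d$ by $-u_d$ changes the signs of $\bar u$ and $\Phi$, so each result below has a mirror image.

**Lemma 2.1** ([9, Theorems 6.2 and 7.3]). *Let $H(\zeta)=\sum_i a_i/(\zeta+b_i)$, where $a_i\ge0$, $0<\sum_i a_i<\infty$ and $\inf_i b_i>0$. There is a nonnegative measure $\vartheta$ on $(0,\infty)$ with $\int(1+\xi^2)^{-1}d\vartheta<\infty$ such that*

$$
\frac1{H(\zeta)}=\kappa_0+\kappa_1\zeta+\int_0^\infty\frac{\zeta}{\zeta+\xi^2}\,d\vartheta(\xi)\qquad(\zeta\ge0).
$$

Letting $\zeta\to0$ and $\zeta\to\infty$ shows that $\kappa_0=1/H(0)$ and $\kappa_1=1/\sum_i a_i$. Moreover, $\vartheta=0$ if and only if all $b_i$ with $a_i>0$ coincide.

We apply the lemma to $H(\zeta)=\sum_i g_i^2/(\zeta+\lambda_i^2)$ and put $\psi=1/H$. Then $\kappa_1=1$, and (G) is equivalent to $\vartheta\ne0$.

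Let $V=H_0^1(I)$, and let $L=-d^2/dt^2$ with domain $H^2(I)\cap V$. Since $\kappa_0+\zeta\le\psi(\zeta)\le C(1+\zeta)$, the bilinear form $E$ of $\psi(L)$ is an equivalent scalar product on $V$. We denote its norm by $\|\cdot\|_E$. The resolvent $(L+\xi^2)^{-1}$ has the positive kernel

$$
G_\xi(t,s)=\frac1{2\xi}\big(e^{-\xi|t-s|}-e^{-\xi(2T-t-s)}\big).
$$

If $p,q\in V$ and $pq=0$, the local terms of $E(p,q)$ vanish, and therefore

$$
E(p,q)=-\int_0^\infty\xi^2\int_I\int_I G_\xi(t,s)p(t)q(s)\,dt\,ds\,d\vartheta(\xi).\tag{2.4}
$$

Let $W$ be the space of bounded functions $w\in C^1((-\infty,T])$ with $w'\in V$.

**Proposition 2.2.** *For every $v\in L^2(0,T)$ we have $p_v\in V$ and*

$$
E(p_v,q)=\int_0^Tvq\,dt\quad\forall q\in V,\qquad \|p_v\|_E=\|y_v\|_{L^2(Q)}.\tag{2.5}
$$

*In particular $\Phi\in W$, and*

$$
E(\Phi',\chi')=\int_0^T\chi\,d(u_d'-\bar u')\qquad\forall\chi\in W\text{ with }\chi(0)=\chi(T)=0.\tag{2.6}
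$$

*Proof.* The Fourier coefficients of $\varphi_v$ and $y_v$ satisfy $-\varphi_i'+\lambda_i\varphi_i=y_i$ and $y_i'+\lambda_iy_i=g_iv$ in $I$. Hence $(L+\lambda_i^2)\varphi_i=g_iv$ and $p_v=H(L)v$, which is the first identity. The second follows from $\int_0^Tvp_v\,dt=\|y_v\|_{L^2(Q)}^2$. Integration by parts gives (2.6). ∎

For $r>0$ and $t\ne s$ define

$$
B_0(r)=\frac12\int_0^\infty\xi^3e^{-\xi r}\,d\vartheta(\xi),\qquad B(t,s)=B_0(|t-s|)+B_0(2T-t-s).
$$

Under (G), the function $B_0$ is positive, decreasing, and integrable at infinity.

**Lemma 2.3.** *Let $w_1,w_2\in W$ be nonnegative, with $w_1=0$ on $[c,T]$ and $w_2=0$ on $(-\infty,c]$ for some $c<T$. Then*

$$
E(w_1',w_2')=\int_I\int_I B(t,s)w_1(t)w_2(s)\,dt\,ds\ge0.
$$

*Proof.* Use (2.4) and, for fixed $\xi$, integrate by parts in $t\in(-\infty,c)$ and $s\in(c,T)$. There are no boundary terms, because $w_1(c)=w_2(c)=0$, $G_\xi(\cdot,T)=0$, and $G_\xi$ decays exponentially. For $t<s$,

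$$
-\partial_t\partial_sG_\xi(t,s)=\frac\xi2\big(e^{-\xi(s-t)}+e^{-\xi(2T-t-s)}\big).
$$

Tonelli's theorem completes the proof. ∎

## 3. Structure of the Solution of (P).

Condition (2.2) does not bound $\Phi$ at negative times. We first reduce this question to the value $\Phi(-\infty)$.

**Lemma 3.1.** *If $\Phi(-\infty)\le\alpha$, then $\Phi\le\alpha$ on $I$.*

*Proof.* Otherwise $\Phi$ attains its maximum at some $c<0$, and $\Phi(c)>\alpha$. Split $w=\Phi(c)-\Phi\ge0$ into $w_1=w1_{(-\infty,c)}$ and $w_2=w-w_1$. Both belong to $W$, since $w(c)=w'(c)=0$. By (2.5) and Lemma 2.3,

$$
0=E(w',w_1')\ge\|w_1'\|_E^2.
$$

Thus $\Phi(-\infty)=\Phi(c)>\alpha$, a contradiction. ∎

**Theorem 3.2.** *Assume that $\Phi(-\infty)\le\alpha$ or that $\vartheta=0$. Let $0<a<b<T$ satisfy $\Phi(a)=\Phi(b)=\alpha$, and let $u_d$ be nondecreasing on $(a,b)$. Then $\Phi=\alpha$ on $[a,b]$, and on $(a,b)$*

$$
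\bar u'=u_d'+\rho\,dt,\qquad \rho(t)=\int_I B(t,s)\big(\alpha-\Phi(s)\big)\,ds.\tag{3.1}
$$

*The function $\rho$ is real analytic on $(a,b)$. It is positive under (G), and zero otherwise.*

*Proof.* Split $w=\alpha-\Phi$ at $a$ and $b$ into $w_-+w_0+w_+$. Each part belongs to $W$. We have $E(w_\pm',w_0')\ge0$, by Lemmas 3.1 and 2.3 in the first case and by (2.4) in the second. Hence (2.6) gives

$$
\|w_0'\|_E^2\le E(w',w_0')=\int_0^Tw_0\,d\bar u'-\int_0^Tw_0\,du_d'\le0.
$$

The last inequality holds because $w_0\ge0$ vanishes on $\operatorname{supp}(\bar u')^+$, and $u_d'\ge0$ on $(a,b)$. So $w_0=0$.

For nonnegative $\chi\in C_c^\infty(a,b)$, (2.6) and Lemma 2.3 now give

$$
\int\chi\,d(\bar u'-u_d')=E(w_-'+w_+',\chi')=\int\chi\rho\,dt.
$$

If $\vartheta=0$, all these terms vanish by (2.4). This proves (3.1). The integral defining $\rho$ converges locally uniformly for complex $t$ with $a<\operatorname{Re}t<b$, so $\rho$ is analytic. Under (G) it is positive because $w\ge0$ and $w(0)=\alpha$. ∎

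Now let $u_d$ be a step function with $l\ge1$ jumps:

$$
u_d'=\sum_{i=1}^l\mu_i\delta_{s_i},\qquad \mu_i\ne0,\qquad 0=s_0<s_1<\dots<s_{l+1}=T.\tag{3.2}
$$

Put $\ell_i=s_{i+1}-s_i$ and $K=\big(\sum_{i=0}^l(\ell_i^{-1}+\ell_i^{-3})\big)^{1/2}$. The first estimate below is the usual comparison with a dual certificate, cf. [2, 5].

**Lemma 3.3.** *There is a constant $C_0$, depending only on $A$ and $g$, such that*

$$
\|\bar z\|_{L^2(Q)}+\|\Phi'\|_{L^\infty(I)}\le C_0K\alpha.\tag{3.3}
$$

*Moreover, there is $C$ independent of $\alpha$ with the following property. If $\mu_i>0$ and $\alpha$ is small, then $\Phi(t)=\alpha$ for some $t$ with $|t-s_i|\le C\alpha^{2/3}$.*

*Proof.* Let $\Psi\in W$ vanish on $(-\infty,0]$ and at $T$, satisfy $\Psi(s_i)=\operatorname{sign}\mu_i$ for $1\le i\le l$, and be cubic on each $[s_i,s_{i+1}]$ with zero slope at both ends. Then $|\Psi|\le1$ and $\|\Psi'\|_E\le CK$. By (2.6) and (2.2),

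$$
E(\Phi',\Phi'-\alpha\Psi')=\Big(\int\Phi\,du_d'-\alpha\|u_d'\|_{\mathcal M}\Big)+\alpha\Big(\int\Psi\,d\bar u'-\|\bar u'\|_{\mathcal M}\Big)\le0.
$$

Hence $\|\Phi'\|_E\le\alpha\|\Psi'\|_E$. Now (3.3) follows from (2.5) and the embedding $V\subset L^\infty(I)$.

Suppose that $\Phi<\alpha$ on $(s_i-\delta,s_i+\delta)$, where $\delta\le\min\{1,\ell_{i-1},\ell_i\}$. Then $\bar u'\le0$ there. Fix $0\le\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$, and test (2.6) with $\chi((t-s_i)/\delta)$. This gives $\mu_i\le CK\alpha\delta^{-3/2}$, which proves the second assertion. ∎

**Theorem 3.4.** *Assume (G) and (3.2), and let $\mu_j,\mu_{j+1}>0$ for some $j$. Consider the property*

$$
\bar u\text{ is real analytic and }\bar u'\ge c\alpha\quad\text{on }(s_j+C\alpha^{2/3},\,s_{j+1}-C\alpha^{2/3}).\tag{3.4}
$$

*There are positive constants $c,C,\alpha_0$ independent of $\alpha$, and $\varepsilon_0>0$ depending only on $A$ and $g$, such that the following hold for each $0<\alpha<\alpha_0$.*

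1. *If $\sum_i\ell_i^{-1}\le\varepsilon_0$, then (3.4) holds.*
2. *If $\mu_k,\mu_{k+1}<0$ for some $k$, then (3.4) holds, or it holds with $-\bar u$ and $k$ in place of $\bar u$ and $j$.*

*Proof.* Suppose that $\Phi(-\infty)\le\alpha$. By Lemma 3.3 there are points of $\{\Phi=\alpha\}$ within $C\alpha^{2/3}$ of $s_j$ and of $s_{j+1}$. For small $\alpha$, $u_d$ is nondecreasing between them, so Theorem 3.2 applies. By (3.3), $\alpha-\Phi\ge\alpha/2$ on $(-r,0)$ with $r=1/(2C_0K)$. Together with Lemma 3.1 this gives $\rho\ge\frac12rB_0(T+r)\alpha$, and (3.4) follows.

In the first case, choose $\varepsilon_0$ so small that $C_0^2K^2\le2\lambda_1^3$. Then $|\Phi(-\infty)|\le\alpha$ by (2.3) and (3.3). In the second case, if $\Phi(-\infty)\le\alpha$ fails, then $-\Phi(-\infty)\le\alpha$ and the argument applies to $-u_d$. ∎

**Proposition 3.5.** *If $g$ is an eigenfunction of $A$ and (3.2) holds, then for every $\alpha>0$ the control $\bar u$ is a step function with at most $4(l+1)$ jumps.*

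*Proof.* Apply Theorem 3.2 with $\vartheta=0$. Each of the sets $\{\Phi=\pm\alpha\}\cap[s_i,s_{i+1}]$ is empty or a closed interval, possibly a point, and $\bar u'=0$ in its interior. By (2.2), $\bar u'$ is supported at the end points of these sets. ∎

The next result measures what is lost by insisting on step controls.

**Proposition 3.6.** *Let $\bar u'\ge\gamma\,dt$ on an interval of length $\ell>0$, where $\gamma>0$. Every step function $u$ with at most $N\ge1$ jumps satisfies*

$$
J(u)-J(\bar u)\ge\tfrac12\|y_u-y_{\bar u}\|_{L^2(Q)}^2\ge c\gamma^2N^{-4},
$$

*where $c>0$ depends only on $A$, $g$ and $\ell$.*

*Proof.* Expanding the square and using (2.2), we obtain

$$
J(u)-J(\bar u)=\tfrac12\|y_u-y_{\bar u}\|_{L^2(Q)}^2+\alpha\|u'\|_{\mathcal M}-\int_0^T\Phi\,du',\tag{3.5}
$$

which gives the first inequality. Divide the interval into $2N$ equal open parts. On at least $N$ of them $u$ is constant. Let $\chi$ be the sum of $N$ rescaled copies of a fixed nonnegative bump of height one, placed in such parts. Then $\int\chi\,dt\ge c$ and $\|\chi'\|_E\le CN^2$. By (2.5),

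$$
c\gamma\le\int\chi\,d\bar u'=\int_0^T(u-\bar u)\chi'\,dt\le CN^2\|y_u-y_{\bar u}\|_{L^2(Q)}.\qquad∎
$$

On such problems, a method that starts from a step function and adds at most one jump per iteration, like that of [11], cannot converge linearly.

## 4. The Discrete Control Problem.

Let $Y_h\subset H_0^1(\Omega)$ be finite element spaces that approximate every element of $H_0^1(\Omega)$ as $h\to0$. Let $A_h$ be the Galerkin operator, and let $g_h$ be the $L^2(\Omega)$-projection of $g$, assumed nonzero. We also admit $h=0$, meaning $A_0=A$ and $g_0=g$.

Put $\tau=T/N_\tau$, $t_k=k\tau$ and $\sigma=(h,\tau)$. Sequences are identified with functions that are constant on each $(t_{k-1},t_k)$. For $u\in\mathbb R^{N_\tau}$ the discrete state $y_\sigma(u)$ is given by

$$
\frac{y_k-y_{k-1}}\tau+A_hy_k=u_kg_h,\qquad y_0=0.
$$

Let $d_k$ be the mean of $u_d$ over $(t_{k-1},t_k)$. We consider

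$$
(\mathrm P_\sigma)\qquad\min_{u\in\mathbb R^{N_\tau}}\ \frac12\|y_\sigma(u)-y_\sigma(d)\|_{L^2(Q)}^2+\alpha\sum_{k=1}^{N_\tau-1}|u_{k+1}-u_k|.
$$

This is the discrete problem of [3, Section 4], except that the target is also computed by the scheme. It is strictly convex and coercive, so it has a unique solution $\bar u_\sigma$.

### 4.1. Discrete optimality system.

Extend $u$, $d$ and $z=y_\sigma(u-d)$ by zero to $k\le0$. Define

$$
\frac{\varphi_k-\varphi_{k+1}}\tau+A_h\varphi_k=z_k\quad(k\le N_\tau),\qquad\varphi_{N_\tau+1}=0,\qquad p_k=(\varphi_k,g_h).
$$

The gradient of the tracking term is $\tau p$. Put $\Phi_k=\tau\sum_{j=1}^kp_j$. Summation by parts shows that $u$ is optimal if

$$
\Phi_{N_\tau}=0,\qquad|\Phi_k|\le\alpha,\qquad\Phi_k(u_{k+1}-u_k)=\alpha|u_{k+1}-u_k|\quad(1\le k<N_\tau).\tag{4.1}
$$

On $\ell^2=\ell^2(\{k\le N_\tau\})$ let $(L_\tau p)_k=(2p_k-p_{k-1}-p_{k+1})/\tau^2$, with $p_{N_\tau+1}=0$. Eliminating $z$ in each eigenmode gives

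$$
p=H_\sigma(L_\tau)(u-d),\qquad H_\sigma(\zeta)=\sum_i\frac{g_{h,i}^2}{(1+\tau\lambda_{h,i})\zeta+\lambda_{h,i}^2},
$$

where $\lambda_{h,i}$ and $g_{h,i}$ are the eigenvalues of $A_h$ and the coefficients of $g_h$.

Lemma 2.1 applies to $H_\sigma$ and yields $\kappa_{1,\sigma}>0$ and a measure $\vartheta_\sigma$. Since $\lambda^2/(1+\tau\lambda)$ is strictly increasing, $\vartheta_\sigma=0$ only if $g_h$ is an eigenvector of $A_h$. The operator $M=H_\sigma(L_\tau)^{-1}$ is bounded, symmetric and positive definite on $\ell^2$. Its off-diagonal entries are $-\omega_{kj}$, where for $k<j$

$$
\omega_{kj}=\frac{\kappa_{1,\sigma}}{\tau^2}1_{\{j=k+1\}}+\int_0^\infty\frac{\tau^2\xi^2}{\sinh\theta}\,e^{-\theta(N_\tau+1-k)}\sinh\big(\theta(N_\tau+1-j)\big)\,d\vartheta_\sigma(\xi),
$$

and $\theta>0$ is defined by $2\cosh\theta=2+\tau^2\xi^2$. The integrand is $\xi^2$ times the Green's function of $L_\tau+\xi^2$. We shall use only the following consequence.

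**(M)** For $k<j$, the number $\omega_{kj}\ge0$ is nondecreasing in $k$ and nonincreasing in $j$, strictly so if $\vartheta_\sigma\ne0$. In every case, $\omega_{k,k+1}>\omega_{kj}$ for $j\ge k+2$.

### 4.2. Structure of the discrete solution.

**Theorem 4.1.** *Let $u_d$ be nondecreasing. For every $\alpha>0$ and every $\sigma$, the control $\bar u_\sigma$ is nondecreasing, and the associated sequence $p$ satisfies*

$$
p_k\ge0\ \text{ for }k\le k_0,\qquad p_k\le0\ \text{ for }k>k_0,\qquad\text{for some }k_0\in\{0,\dots,N_\tau\}.\tag{4.2}
$$

*If $g_h$ is not an eigenvector of $A_h$, the nodes at which $\bar u_\sigma$ jumps are consecutive.*

*Proof.* The case of constant $d$ is trivial, so let $d_1<d_{N_\tau}$. We minimize the dual functional under the sign pattern (4.2), and then show that the minimizer yields (4.1).

*Step 1. An auxiliary problem.* Consider

$$
D(p)=\tfrac12\,p\cdot Mp+d\cdot p\quad\text{on}\quad
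\mathcal U=\Big\{p\in\ell^2:\ (4.2)\text{ holds},\ \sum_{k=1}^{N_\tau}p_k=0,\ \tau\sum_{k=1}^{N_\tau}p_k^+\le\alpha\Big\}.
$$

The set $\mathcal U$ is a finite union of closed convex sets, so a minimizer $p$ exists. The sequence with entries $\varepsilon$ at $1$ and $-\varepsilon$ at $N_\tau$ shows that $D(p)<0$. Thus $p$ has a last positive entry, at $k_+$, and a first negative entry, at $k_-$, with $1\le k_+<k_-\le N_\tau$.

Put $u=Mp+d$, the gradient of $D$. Moving a small amount from a positive entry of index at least $1$ to any index in $[1,k_-)$ does not leave $\mathcal U$. The same holds for moving negative mass to any index in $(k_+,N_\tau]$. Entries with $k\le0$ can be varied subject only to their sign. Hence there are numbers $\gamma_1,\gamma_2$ with

$$
u_k\ge0\ \ (k\le0),\qquad u_k\ge\gamma_1\ \ (1\le k<k_-),\qquad u_k\le\gamma_2\ \ (k>k_+),\tag{4.3}
$$

and equality holds wherever $p_k\ne0$. Changing $p_{k_+}$ and $p_{k_-}$ by opposite amounts gives $\gamma_1\le\gamma_2$, with equality if $\tau\sum_{k\ge1}p_k^+<\alpha$.

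*Step 2. We have $p_k>0$ for all $k\le k_+$, and $p_k<0$ for all $k\ge k_-$.* Let $Z=[i_1,i_2]\subset[1,N_\tau]$ be an interval of integers with $i_1\le k_-$ and $i_2\ge k_+$, and put $q=p1_Z$. For $k\in Z$,

$$
u_k=(Mq)_k+R_k,\qquad R_k=d_k-\sum_{j\notin Z}\omega_{kj}p_j.\tag{4.4}
$$

We have $p\ge0$ to the left of $Z$ and $p\le0$ to its right. By (M), $R$ is therefore nondecreasing on $Z$.

Suppose that $p_r=0$ for some $r<k_+$, and take the largest such $r$. If $r\le0$, then $\sum_{j>r}p_j\ge0$, and so

$$
u_r\le-\sum_{j>r}\omega_{rj}p_j\le-\sum_{j>r}(\omega_{rj}-\omega_{rk_-})p_j<0.
$$

Indeed, by (M) every term of the last sum is nonnegative, and the term $j=r+1$ is positive. This contradicts (4.3).

If $r\ge1$, take $Z=[r,k_+]$. Since $q\ge0$ and $q_r=0$, we have $(Mq)_r\le0$, hence $R_r\ge\gamma_1$. It follows that $(Mq)_k=\gamma_1-R_k\le0$ for $r<k\le k_+$. Then $q\cdot Mq\le0$, although $q\ne0$.

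Finally, suppose that $p_r=0$ for some $r>k_-$. Take the smallest such $r$ and $Z=[k_-,r]$. Now $q\le0$ and $(Mq)_r\ge0$, hence $R_r\le\gamma_2$. So $(Mq)_k=\gamma_2-R_k\ge0$ for $k_-\le k<r$, and again $q\cdot Mq\le0$, a contradiction.

*Step 3. Conclusion.* By Step 2 and (4.3), $u_k=0$ for $k\le0$, $u_k=\gamma_1$ for $1\le k\le k_+$, and $u_k=\gamma_2$ for $k\ge k_-$. For the indices in between, if there are any, take $Z=[k_++1,k_--1]$ in (4.4). Then $q=0$ and $u_k=R_k\in[\gamma_1,\gamma_2]$. Hence $u$ is nondecreasing on $[1,N_\tau]$. If $\vartheta_\sigma\ne0$, it is strictly increasing on $Z$, so its jump nodes are consecutive.

Since $p=H_\sigma(L_\tau)(u-d)$ and $u_k=0$ for $k\le0$, the sequence $p$ is the one associated with the control $u$. From $p\in\mathcal U$ we get $0\le\Phi_k\le\alpha$ and $\Phi_{N_\tau}=0$. If $\gamma_1<\gamma_2$, then $\Phi_k=\alpha$ for $k_+\le k<k_-$, and this range contains all jumps. Thus (4.1) holds and $u=\bar u_\sigma$. ∎

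**Lemma 4.2.** *As $\sigma\to0$, we have $\bar u_\sigma\to\bar u$ in $L^2(0,T)$, and the associated sequences $p$ converge to $\bar p$ uniformly on bounded time intervals. Under (G), $g_h$ is not an eigenvector of $A_h$ for small $h$.*

*Proof.* We use the standard consequence of stability and consistency of the scheme, cf. [10]: on a bounded time interval, $L^2$-convergence of the sources implies convergence of the solutions in $L^2(\Omega)$, uniformly in time.

Comparison with $d$ bounds the variation of $\bar u_\sigma$ and $\|y_\sigma(\bar u_\sigma)\|_{L^2(Q)}$. The states $y_\sigma(1)$ have a nonzero limit, so the means of $\bar u_\sigma$ are bounded too. Hence $\bar u_\sigma$ is bounded in $BV(0,T)$ and relatively compact in $L^2(0,T)$. The variation is lower semicontinuous and does not increase under cell averaging [3, Proposition 4.1]. Therefore every cluster point solves (P) and equals $\bar u$. The states converge, and then so do the adjoint states on every interval $(-R,T)$.

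If $A_h^{-1}g_h$ were parallel to $g_h$ along a sequence $h\to0$, then $A^{-1}g$ would be parallel to $g$. ∎

## 5. Monotone Reference Controls.

**Theorem 5.1.** *Assume (G), let $u_d$ be nondecreasing, and let $\alpha>0$. Then $\bar u$ is nondecreasing, and exactly one of the following holds.*

1. *$\bar u$ is constant.*
2. *$\bar u$ is a step function with one jump.*
3. *There are $0<a<b<T$ such that $\bar u$ is constant on $(0,a)$ and on $(b,T)$, while on $(a,b)$*
$$
\bar u'=u_d'+\rho\,dt,\qquad\rho\ge c_*\alpha,\qquad c_*=\frac12\int_0^\infty\xi^2e^{-\xi T}\,d\vartheta(\xi)>0,
$$
*with $\rho$ real analytic. In this case $\{\Phi=\alpha\}=[a,b]$.*

*Proof.* Apply Theorem 4.1 and Lemma 4.2 with $h=0$. We find that $\bar u$ is nondecreasing. We also find $t_*\in[0,T]$ such that $\bar p\ge0$ on $(-\infty,t_*)$ and $\bar p\le0$ on $(t_*,T)$. With (2.2) this gives

$$
\Phi\le0\ \text{ on }(-\infty,0],\qquad0\le\Phi\le\alpha\ \text{ on }[0,T],\tag{5.1}
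$$

and $\{\Phi=\alpha\}$ is empty or an interval $[a,b]\subset(0,T)$. If it is empty or a point, (2.2) gives one of the first two cases. Otherwise Theorem 3.2 applies, and by (5.1)

$$
\rho(t)\ge\alpha\int_{-\infty}^0B_0(t-s)\,ds\ge\alpha\int_T^\infty B_0(r)\,dr=c_*\alpha.\qquad∎
$$

Together with Lemma 3.3, this immediately gives the next statement.

**Corollary 5.2.** *Assume (G) and (3.2), with $l\ge2$ and all $\mu_i>0$. For all small $\alpha$, the third case of Theorem 5.1 holds with $a\le s_1+C\alpha^{2/3}$ and $b\ge s_l-C\alpha^{2/3}$.*

The ramp can also extend far beyond the jumps of $u_d$.

**Theorem 5.3.** *Assume (G) and let $0<\eta<T/2$. There is $s_*>0$ with the following property. If $u_d'=\mu_1\delta_{s_1}$ with $\mu_1>0$ and $s_1<s_*$, then for all small $\alpha$ the third case of Theorem 5.1 holds with $[a,b]\supset[\eta,T-\eta]$.*

*Proof.* Let $s_1\le\min\{1,\eta/2\}$. By Lemma 3.3, $\|\bar z\|_{L^2(Q)}\le C\alpha s_1^{-3/2}$, with $C$ independent of $s_1$ and $\alpha$. By the same lemma, for fixed $u_d$ and small $\alpha$ the set $\{\Phi=\alpha\}=[a,b]$ is nonempty, $a<\eta$, and $\Phi(s_1)\ge\alpha/2$. We must show that $b>T-\eta$.

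*Step 1. For each $R>0$, if $s_1$ is small enough, then $\Phi\le-R\alpha/4$ on $(-\infty,-1)$.* Put $t^*=\min\{a,s_1\}$. Since $\Phi(t^*)\ge\alpha/2$, there is $t_0\in(0,t^*)$ with $\bar p(t_0)\ge\alpha/(2s_1)$.

The function $v=\bar u-u_d$ equals a constant $v_0$ on $(0,t^*)$, and $v\le v_0$ on $(0,a)$. By (2.4), $E(\bar p^+,\bar p^-)\le0$. Hence

$$
0<\|\bar p^+\|_E^2\le E(\bar p,\bar p^+)=\int_0^av\bar p\,dt\le v_0\alpha.
$$

Thus $(\bar z(t),g)=v_0\int_0^t(e^{-sA}g,g)\,ds\ge0$ on $(0,t^*)$, while $\bar z=0$ for $t<0$. The adjoint equation then gives $\bar p'\le(A\bar\varphi,g)$ on $(-\infty,t^*)$.

Write $g=g^1+g^2$ with $g^1\in D(A)$ and $\|g^2\|_{L^2(\Omega)}\le\varepsilon$, and put $r=(R+1)s_1$. For $-Rs_1<t<0$, (2.1) yields

$$
\bar p(t_0)-\bar p(t)\le\big(Cr\|Ag^1\|_{L^2(\Omega)}+\varepsilon\sqrt r\big)\|\bar z\|_{L^2(Q)}
\le\big(C_{R,\varepsilon}\sqrt{s_1}+C_R\,\varepsilon\big)\frac\alpha{s_1}.
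$$

Choose first $\varepsilon$ and then $s_1$ so small that the last bracket is at most $1/4$ and $Rs_1\le1$. Then $\bar p\ge\alpha/(4s_1)$ on $(-Rs_1,0)$. Since $\bar p\ge0$ for $t<0$, the claim follows.

*Step 2.* Fix $0\le\chi\in C_c^\infty(T-\eta,T)$ with $\int\chi\,dt=1$. Fix a smooth cutoff $0\le\theta\le1$ with $\theta=1$ on $(-\infty,0]$ and $\theta=0$ on $[T/2,T]$. Put $w_1=\theta(\alpha-\Phi)$ and $w_2=(1-\theta)(\alpha-\Phi)$. By (5.1), $0\le w_2\le\alpha$.

Since $\chi'\in D(L^2)$, the function $q=\psi(L)\chi'$ belongs to $V$. Therefore $|E(w_2',\chi')|=|\int_0^Tw_2q'\,dt|\le C_\chi\alpha$. Now (2.6), Lemma 2.3 and Step 1 give

$$
\int\chi\,d\bar u'=E(w_1',\chi')+E(w_2',\chi')\ge\alpha\Big(\frac R4\int_{T+1}^\infty B_0(r)\,dr-C_\chi\Big).
$$

This is positive for a value of $R$ that is independent of $u_d$ and $\alpha$. Hence $b>T-\eta$. ∎

**Corollary 5.4.** *Under the assumptions of Theorem 5.1, suppose that its third case holds.*

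1. *The infimum of $J(u)-J(\bar u)$ over step functions with at most $N\ge1$ jumps lies between $cN^{-4}$ and $CN^{-4}$, with $c,C>0$ independent of $N$.*
2. *Let $I_1\subset(a,b)$ be a compact interval. For all small $\sigma$, the solution of $(\mathrm P_\sigma)$ jumps at every node in $I_1$. It therefore has at least $(b-a-o(1))/\tau$ jumps.*

*Proof.* The lower bound in the first assertion is Proposition 3.6. For the upper bound, write $\bar u'$ as a sum of $N$ nonnegative measures of mass at most $C/N$, supported in nonoverlapping closed subintervals of $[a,b]$ of length at most $C/N$. Atoms may be shared between pieces. Concentrate each piece at its barycenter, and let $u$ be the resulting step function with $u(0+)=\bar u(0+)$.

The function $U(t)=\int_0^t(u-\bar u)\,ds$ satisfies $|U|\le CN^{-2}$, because each piece contributes only on its own subinterval. The Fourier coefficients of $y_u-y_{\bar u}$ are $g_i(U-\lambda_ie^{-\lambda_i\cdot}*U)$, so $\|y_u-y_{\bar u}\|_{L^2(Q)}\le2\|U\|_{L^2(0,T)}$. The last two terms in (3.5) cancel, and the upper bound follows.

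For the second assertion, note that $\bar u$ is strictly increasing on $(a,b)$. By Lemma 4.2, $\bar u_\sigma$ has jumps on both sides of $I_1$ for small $\sigma$. Its jump nodes are consecutive by Theorem 4.1. ∎

*Remark 5.5.* Take $\Omega=(-1,1)$, $T=2$, $c_0=0$ and $g=1_{(0,1)}$, and let $u_d$ be the increasing control with five jumps from [3, Section 7.1]. There it is made optimal for one value of $\alpha$ by subtracting a correction from $y_{u_d}$. Without this correction, no value of $\alpha$ gives a step solution with more than one jump. For small $\alpha$ the solution is strictly increasing on $(\frac15+C\alpha^{2/3},\frac95-C\alpha^{2/3})$.

## 6. Semilinear Equations and Perturbed Targets.

Let $f\in C^\infty(\mathbb R)$ satisfy $f(0)=0$ and $f'\ge0$. Take $c_0=f'(0)$ and $g\in C_c^\infty(\Omega)$ with $\|g\|_{L^2(\Omega)}=1$. Then (G) holds, because the eigenfunctions of $A$ are analytic. Denote by $Y(u)$ the solution of (1.1) with $f(y)$ in place of $c_0y$. For $\varepsilon>0$ and $e\in C^4(\bar Q)$ consider

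$$
(\mathrm P_{\varepsilon,e})\qquad\min_{u\in BV(0,T)}\ \frac12\|Y(u)-Y(\varepsilon u_d)-\varepsilon e\|_{L^2(Q)}^2+\varepsilon\alpha\|u'\|_{\mathcal M(0,T)}.
$$

**Theorem 6.1.** *Suppose that on an open interval $I_0\subset(0,T)$ the reference $u_d$ is constant and the solution of (P) satisfies $\bar u'\ge\gamma\,dt$ with $\gamma>0$. For each compact interval $I_1\subset I_0$ there is $\delta>0$ with the following property. If $\varepsilon+\|e\|_{C^4(\bar Q)}<\delta$, then $(\mathrm P_{\varepsilon,e})$ has a global solution, and every global solution is Lipschitz on $I_1$ with $u'\ge\varepsilon\gamma/2$ there.*

Theorem 3.4, Corollary 5.2 and Theorem 5.3 provide data that satisfy this hypothesis, up to a change of sign.

*Proof.* Divide controls and states by $\varepsilon$, and the cost by $\varepsilon^2$. The state equation becomes

$$
\partial_ty+Ay+\varepsilon F(y)=ug,\qquad F(y)=\varepsilon^{-2}\big(f(\varepsilon y)-\varepsilon c_0y\big).
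$$

The function $F$ and its derivatives are locally bounded, uniformly for $\varepsilon\le1$. The cost becomes $\frac12\|z\|_{L^2(Q)}^2+\alpha\|u'\|_{\mathcal M}$, where $z=y-y^\circ-e$ and $y^\circ$ is the state of $u_d$.

*Step 1. Existence and convergence.* For $\varepsilon+\|e\|_{C^4}\le1$, consider the controls whose cost does not exceed that of $u_d$. Their variations and the $L^2(Q)$-norms of their states are uniformly bounded. Suppose that their means $a_k$ satisfy $|a_k|\to\infty$ along a sequence, and put $f_k(y)=f(\varepsilon_ky)/\varepsilon_k$. Testing the state equation with $y_k$ gives $\int_Qf_k(y_k)y_k\le C|a_k|$. Consequently, for every $R>0$,

$$
\int_Q|f_k(y_k)|\le C_R+C|a_k|/R.
$$

Thus $f_k(y_k)/a_k\to0$ in $L^1(Q)$. Dividing the equation by $a_k$ and passing to the limit in distributions gives $g=0$, a contradiction.

These controls are therefore uniformly bounded in $BV(0,T)$, and global solutions exist by the direct method. As $(\varepsilon,e)\to0$, their cluster points solve (P). Hence they converge to $\bar u$ in $L^2(0,T)$. The states and adjoint states are uniformly bounded and converge in $L^\infty(0,T;L^2(\Omega))$.

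*Step 2. An equation of fourth order.* Let $u$ be a global solution. Its adjoint state satisfies $\partial_t\varphi=A\varphi+\varepsilon F'(y)\varphi-z$ and $\varphi(T)=0$. Put $p=(\varphi,g)$ and $w(t)=\alpha-\int_0^tp\,ds$. By [3, Theorem 3.3 and Corollary 3.4], (2.2) holds for $u$ and $\alpha-w$.

Differentiate the equations in $x$ and apply interior parabolic $L^q$-estimates, using the zero initial and final data. The spatial derivatives of $y$, $y^\circ$ and $\varphi$ up to order four are then uniformly bounded near $\operatorname{supp}g$. By the equations, those up to order two are uniformly Lipschitz in time there.

We differentiate $p'=(\varphi,Ag)+\varepsilon(F'(y)\varphi,g)-(z,g)$ once more and insert the equations. The terms $(z,Ag)$ cancel, and we obtain

$$
p''=-\nu u+u_d+(\varphi,A^2g)+r,\qquad\nu=1-\varepsilon(F''(y)\varphi,g^2),
$$

where

$$
\begin{aligned}
r={}&(\partial_te,g)+(e,Ag)+\varepsilon(F'(y)\varphi,Ag)\\
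&+\varepsilon\big(F(y)-F(y^\circ)+F'(y)\partial_t\varphi-F''(y)\varphi\,(Ay+\varepsilon F(y)),\,g\big).
\end{aligned}
$$

The bounds above show that $\nu\to1$ and $r\to0$ in $W^{1,\infty}(0,T)$ as $(\varepsilon,e)\to0$. Since $u_d$ is constant on $I_0$, we have there, in the sense of measures,

$$
w''''=\nu u'-q,\qquad q=(\partial_t\varphi,A^2g)+r'-\nu'u.\tag{6.1}
$$

By Step 1 and the adjoint equation, $q$ converges in $L^\infty(I_0)$ to $\bar q=(\bar\varphi,A^3g)-(\bar z,A^2g)$. For problem (P) we have $\Phi=\alpha$ on $I_0$, so the same computation gives $\bar q=\bar u'\ge\gamma$. Hence $q\ge3\gamma/4$ and $1/2\le\nu\le3/2$ on $I_0$ if $\delta$ is small.

*Step 3. Conclusion.* Since $w\to0$ uniformly on $I_0$, for small $\delta$ the restriction of $u'$ to $I_0$ is concentrated on $\{w=0\}$. Since $u\to\bar u$ and $\bar u$ is strictly increasing on $I_0$, the function $w$ has zeros $t_1<t_2$ in $I_0$ with $I_1\subset(t_1,t_2)$. As $w\ge0$, we also have $w'(t_1)=w'(t_2)=0$. Multiplying (6.1) by $w$ and integrating by parts twice gives

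$$
\int_{t_1}^{t_2}(w'')^2\,dt=-\int_{t_1}^{t_2}qw\,dt\le0.
$$

Thus $w=0$ on $[t_1,t_2]$, and (6.1) yields $u'=q/\nu\ge\gamma/2$ on $(t_1,t_2)$. Undoing the scaling completes the proof. ∎
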